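# On deterministic and randomized global minimization of functions with bounded second partial derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract** The error analysis of rectangular partition algorithms rests on multilinear interpolation. If the second partial derivatives of a function on $[0,1]^d$ are bounded by one, it guarantees error $\epsilon$ from about $(\kappa d/\epsilon)^{d/2}$ function values, with $\kappa=1/8$. We ask how far $\kappa$ can be lowered in the worst case, for large $d$ and $0<\epsilon\le1/4$. Every deterministic algorithm needs $\kappa\ge0.0534$, and a union of grids shifted according to covering codes attains $\kappa=0.065$. In expected error, one randomly shifted grid attains $1/24$, and the optimal constant is exactly $1/(4\pi e)$. Randomization therefore saves a factor of at least $1.35^d$ on the unit ball of $C^2([0,1]^d)$.

**Keywords** Global optimization · Lower bounds · Rectangular partition · Randomized algorithms · Covering codes

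## 1 Introduction

Many global optimization algorithms subdivide the feasible region into hyper-rectangles [1, 2]. Calvin, Gimbutienė, Phillips and Žilinskas [3] analyzed one that evaluates the objective function at all vertices. For a $C^2$ function with a unique, nondegenerate, interior minimizer, they proved that the error after $N$ evaluations is eventually at most $c_1\exp(-c_2\sqrt N)$. They were mainly interested in the dependence on the dimension. They expected rectangles to be wasteful, because much of a rectangle lies far from its vertices, but did not observe this in low-dimensional experiments.

Smoothness enters their error estimate through the bound for multilinear interpolation [3, Lemma 1], taken from [4]. The half of that bound which controls the optimization error needs only an upper bound on the pure derivatives $\partial_i^2f$. If $\partial_i^2f\le1$, the best vertex of a rectangle with edges $\ell_1,\dots,\ell_d$ is within $\frac18\sum\ell_i^2$ of the minimum over the rectangle. A cubic grid thus gives error $\epsilon$ with about

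$$(\kappa d/\epsilon)^{d/2} \tag{1}$$

points, where $\kappa=1/8$. No partition does better with this estimate: each rectangle must have volume at most $(8\epsilon/d)^{d/2}$, and different rectangles have different lowest vertices.

We ask how far $\kappa$ can be lowered by arbitrary algorithms. The answers below hold for large $d$ and $0<\epsilon\le1/4$, in the worst case over functions whose partial derivatives up to order two are bounded by one. For randomized algorithms the error is the expected error.

| Algorithms | $\kappa$ in (1) |
|---|---|
| cubic grid | $1/8=0.125$ |
| best deterministic algorithm | between $0.0534$ and $0.065$ |
| one randomly shifted grid | at most $1/24=0.0416\ldots$ |
| best randomized algorithm | $1/(4\pi e)=0.0292\ldots$ |

So the grid is exponentially wasteful, but a deterministic algorithm can recover only part of the waste. Shifting the grid at random saves exponentially more than any deterministic redesign.

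The closest earlier result is due to Krieg [5]. For this class he proved deterministic upper and lower bounds of the form (1), both for uniform approximation and for optimization. His upper bound uses the grid. His lower bound places a radial bump in an empty ball and gives a constant of at most $1/100$.

Bump arguments also apply to randomized algorithms, which is why randomization does not improve the order in $\epsilon$ on classical smoothness classes [6, 7]. For the same reason they cannot separate the two settings. Our deterministic lower bound uses a function whose shape depends on the evaluation points in all $2^d$ orthants around the hidden minimizer. We know of no earlier exponential separation for this class.

The same construction gives a lower bound for certifying the minimum of an individual function of sufficiently small curvature. It is expressed through the integral that governs the cost in [3]. Integral bounds for Lipschitz certificates appear in [8–10].

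We do not determine the exact deterministic constant. The separation also depends on bounding partial derivatives. On the smaller class with all directional second derivatives bounded by one, Taylor's theorem and Rogers' ball coverings [11] give $1/(4\pi e)$ deterministically when the minimizer is interior.

## 2 The algorithms

Let $B_d$ be the unit ball of $C^2([0,1]^d)$, consisting of the functions whose partial derivatives of orders $0$, $1$ and $2$ are bounded by one in absolute value. Define also

$$F_d=\{f\in C^2([0,1]^d):|\partial_i\partial_jf|\le1\ \ \forall i,j\},\qquad F_d^+=\{f\in C^2([0,1]^d):\partial_i^2f\le1\ \ \forall i\}.$$

Then $B_d\subset F_d\subset F_d^+$. We write $f^*$ for the minimum of $f$ and $x^*$ for a minimizer.

A deterministic algorithm chooses points $x_1,\dots,x_N$, each of which may depend on the preceding function values. Its error is $\Delta_N(f)=\min_if(x_i)-f^*$. Allowing it to return an unevaluated point would change $N$ by at most one. A randomized algorithm is a measurable family of deterministic algorithms, indexed by a random seed and each using at most $N$ values.

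For a class $F$, let $n^{\rm det}(\epsilon,F)$ be the least $N$ for which a deterministic algorithm has $\Delta_N(f)\le\epsilon$ for all $f\in F$. Define $n^{\rm ran}(\epsilon,F)$ in the same way, with randomized algorithms and $\mathbb E\Delta_N(f)\le\epsilon$.

Our upper bounds come from three nonadaptive algorithms. Let $m$ be a positive integer and $h=1/m$. For a shift $\tau\in[0,h)^d$ put

$$\Gamma(\tau)=\prod_{i=1}^d\Big(\{0,1\}\cup\{\tau_i,\tau_i+h,\dots,\tau_i+(m-1)h\}\Big).$$

This is the vertex set of a rectangular partition, and it has at most $(m+2)^d$ points.

1. **Shifted grid.** Draw $\tau$ uniformly from $[0,h)^d$ and evaluate $f$ on $\Gamma(\tau)$.
2. **Coded grids.** Fix sets $C_1,\dots,C_J\subset\{0,1\}^d$ such that every binary word is within Hamming distance $r_j$ of $C_j$. Evaluate $f$ on $\Gamma(\tau)$ for all $\tau=h\sum_{j=1}^J2^{-j}c_j$ with $c_j\in C_j$.
3. **Random search.** Let $\mu$ be Lebesgue measure on $[0,1]$ plus an atom of mass $\rho$ at each endpoint. Evaluate $f$ at $n$ independent points drawn from the normalized product measure $\mu^d$, and on the grid $\Gamma(0)$.

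Random shifts are standard in numerical integration [12]. Putting one code in each binary digit is the pattern of Construction C of Leech and Sloane [13], used here with covering codes [14].

Our main results follow.

**Theorem 1** *There is an absolute constant $d_0$ such that, for $d\ge d_0$, $0<\epsilon\le1/4$ and every class $F$ with $B_d\subset F\subset F_d^+$,*

$$\Big(\frac{0.0534\,d}{\epsilon}\Big)^{d/2}\le n^{\rm det}(\epsilon,F)\le\Big(\frac{0.065\,d}{\epsilon}\Big)^{d/2}.$$

**Theorem 2** *As $d\to\infty$, uniformly over $0<\epsilon\le1/4$ and $B_d\subset F\subset F_d^+$,*

$$n^{\rm ran}(\epsilon,F)=\Big(\frac{(1+o(1))\,d}{4\pi e\,\epsilon}\Big)^{d/2}.$$

*The shifted grid attains expected error $\epsilon$ with at most $\big((1+o(1))d/(24\epsilon)\big)^{d/2}$ values.*

Since $4\pi e\cdot0.0534>1.35^2$, we obtain $n^{\rm det}\ge1.35^d\,n^{\rm ran}$ for large $d$. Since $24\cdot0.0534>1.13^2$, the shifted grid already beats every deterministic algorithm by a factor $1.13^d$.

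We next consider a fixed function. As in [3], let $\|D^2f\|$ be the supremum over the cube of the spectral norm of the Hessian, and put

$$\mathcal I_f(\epsilon)=\int_{[0,1]^d}\frac{dx}{(f(x)-f^*+\epsilon)^{d/2}}.$$

A finite set $X\subset[0,1]^d$ is an *$\epsilon$-certificate* for $f$ if every $g\in F_d$ that agrees with $f$ on $X$ satisfies $\min_Xg-g^*\le\epsilon$.

**Theorem 3** *There are absolute constants $\theta>0$ and $d_1$ with the following property. Let $d\ge d_1$, and let $f\in C^2([0,1]^d)$ satisfy $\|D^2f\|\le\theta$. Suppose that its minimizer is unique and interior, with positive definite Hessian. Then, for all sufficiently small $\epsilon$, every $\epsilon$-certificate for $f$ has at least $(0.0534\,d)^{d/2}\,\mathcal I_f(\epsilon)$ points.*

For such $f$, Lemma 2 of [3] states that, as $\epsilon\downarrow0$,

$$\mathcal I_f(\epsilon)\sim\frac{d(2\pi)^{d/2}}{2\Gamma(1+d/2)}\big(\det D^2f(x^*)\big)^{-1/2}\log(1/\epsilon), \tag{2}$$

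where $\Gamma$ is the gamma function. The iteration count in [3] is controlled by $\mathcal I_f$ times a logarithmic factor and $(qd^2/4)^{d/2}$, with $q\approx1.27$. Theorem 3 limits how far that multiplier can be reduced if the accuracy is to be guaranteed on $F_d$. It does not restrict the asymptotic rate of algorithms that give no guarantee.

## 3 Interpolation error bounds

All three algorithms are analyzed with one inequality.

**Lemma 1** *Let $f\in F_d^+$. Let $Z$ be a random point of $[0,1]^d$ with independent coordinates and mean $x$. Then*

$$\mathbb Ef(Z)\le f(x)+\frac12\sum_{i=1}^d\operatorname{Var}Z_i.$$

*Proof* The function $f(y)-|y|^2/2$ is concave in each variable. Apply Jensen's inequality to one coordinate at a time. □

If $Z_i\in\{a_i,b_i\}$, then $\mathbb Ef(Z)$ is the multilinear interpolant and $\operatorname{Var}Z_i=(x_i-a_i)(b_i-x_i)$. This is the bound used in [3, 4], and it also underlies edge-concave underestimators [15].

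We record two consequences. The grid $\Gamma(0)$ has error at most $d/(8m^2)$. Also, if $y\in[0,1]^d$ and $0\le a\le y_i\le b\le1$, then replacing $y_i$ by the better of $a$ and $b$ gives a point $y'$ with

$$f(y')\le f(y)+\tfrac12(y_i-a)(b-y_i). \tag{3}$$

The next three lemmas are proved in Appendix A.

**Lemma 2** *On $F_d^+$ the shifted grid has expected error at most $d/(24m^2)$.*

**Lemma 3** *The coded grids use at most $(m+2)^d\prod_j|C_j|$ values. On $F_d^+$ their error is at most $E/m^2$, where*

$$E=\frac12\Big(\sum_{j=1}^Jr_j4^{-j}+d\,4^{-J-1}\Big).$$

In (3) the function decides the direction of the move. Lemma 3 works because a step of length $2^{-j}h$ flips the $j$th binary digit in either direction.

**Lemma 4** *Fix $0<\eta<1/10$. For large $d$ and $0<\epsilon\le1/4$, the parameters of the random search can be chosen so that its expected error on $F_d^+$ is at most $\epsilon$ and its number of evaluations satisfies*

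$$N^{2/d}\le(1+o(1))\,\frac{(1+\eta)e^{2\eta}}{1-5\eta}\cdot\frac{d}{4\pi e\,\epsilon}$$

*as $d\to\infty$, uniformly in $\epsilon$.*

## 4 Proofs of the theorems

The lower bounds hide a well from the algorithm. Lemma 5 cuts a function off at level zero at little cost in its second partial derivatives. Applied to a paraboloid, this gives the randomized lower bound. Lemma 6 builds a deeper well, fitted to a given point set, and gives the deterministic bounds. Both lemmas are proved in Appendix B.

Fix $0<\eta<1/10$ and set

$$M=\eta\sqrt d,\qquad \beta=\frac{1/2-2\eta}{1+2\eta}.$$

Assume that $d$ is large enough that $M\ge2$. Define $\chi\in C^2(\mathbb R)$ by $\chi(0)=\chi'(0)=0$ and

$$\chi''(t)=\min\{1,\max\{0,M-|t|\}\}.$$

Thus $\chi$ is even and convex, $|\chi'|\le M$, and $\chi(t)=t^2/2$ for $|t|\le M-1$. Put $S(y)=\sum_i\chi(y_i)$.

A *well* is a function $u\in C^2(\mathbb R^d)$ such that

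$$|\partial_i\partial_ju|\le1\ \text{ for all }i,j,\qquad -\beta d=u(0)\le u\le0 .$$

**Lemma 5** *Let $G\in C^2(\mathbb R^d)$ satisfy $|\partial_iG|\le M$ and $|\partial_i\partial_jG|\le1$ for all $i,j$, and let $G(0)\le1-d/2$. Then some well vanishes on $\{G\ge0\}$.*

Define the kernel

$$k(z)=\exp\Big(\frac d2-\frac{\|z\|_1}{\sqrt2}-\frac{S(z)}2\Big)\mathbf 1\{S(z)<d\}.$$

**Lemma 6** *If $Y\subset\mathbb R^d$ is finite and $\sum_{z\in Y}k(z)\le1$, then some well vanishes on $Y$. Moreover, $k(z)=0$ for $|z|\ge5\sqrt d/\eta$.*

We will use the estimates

$$\int_{\mathbb R^d}k\le(\sqrt e\,a_d)^d,\qquad \operatorname{vol}\{S<d/2\}\le\int_{\mathbb R^d} e^{d/2-S}=(\sqrt e\,b_d)^d, \tag{4}$$

where $a_d=\int_{\mathbb R}e^{-|t|/\sqrt2-\chi(t)/2}dt$ and $b_d=\int_{\mathbb R}e^{-\chi(t)}dt$. As $d\to\infty$, $\chi(t)$ increases to $t^2/2$. By dominated convergence, $b_d\to\sqrt{2\pi}$ and

$$a_d\to a_\infty=2\sqrt{2e}\int_1^\infty e^{-t^2/2}dt=1.8545\ldots,\qquad \frac1{2ea_\infty^2}=0.05348\ldots \tag{5}$$

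For a well $u$, write $u_{x,\lambda}(y)=\lambda^2u((y-x)/\lambda)$. Its second partial derivatives are bounded by one, and it attains its minimum $-\beta d\lambda^2$ at $x$. In the proofs of Theorems 1 and 2 we choose $\lambda$ so that

$$\beta d\lambda^2=(1+\eta)\epsilon\le1/2. \tag{6}$$

The restriction of $v=u_{x,\lambda}$ to the cube then belongs to $B_d$. Indeed, if $p=\partial_iv(y)$, Taylor's theorem gives

$$-1/2\le v(y-pe_i)\le v(y)-p^2/2\le-p^2/2,$$

so $|p|\le1$.

**Proof of Theorem 1** *Lower bound.* Let $X$ be the set of at most $N$ points that a deterministic algorithm evaluates when all answers are zero. By (4),

$$\int_{[0,1]^d}\sum_{z\in X}k\Big(\frac{z-x}\lambda\Big)dx\le N(\lambda\sqrt e\,a_d)^d .$$

Suppose that the right side is at most one. Then the sum is at most one at some $x$ in the cube. Lemma 6, applied to $Y=(X-x)/\lambda$, gives a function $u_{x,\lambda}\in B_d$ that vanishes on $X$. On this function the algorithm sees only zeros, and its error is $(1+\eta)\epsilon$.

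An algorithm with error at most $\epsilon$ must therefore have

$$N>(\lambda\sqrt e\,a_d)^{-d}=\Big(\frac{\beta}{(1+\eta)e\,a_d^2}\cdot\frac d\epsilon\Big)^{d/2}.$$

By (5), the constant exceeds $0.0534$ when $\eta$ is small and $d$ is large.

*Upper bound.* Let $H(p)=-p\log p-(1-p)\log(1-p)$. For fixed $0<p<1/2$, a Hamming ball of radius $pd$ contains $V=e^{dH(p)+o(d)}$ words. Choose $\lceil d2^d/V\rceil$ independent uniform words. The probability that the balls around them fail to cover $\{0,1\}^d$ is at most $2^de^{-d}<1$. Hence there is a code of covering radius at most $pd$ and size at most $e^{d(\log2-H(p))+o(d)}$.

Fix $J\ge3$ and take such a code $C_j$ for each $j\le J$, with

$$p_j=\frac1{1+e^{t_j}},\qquad t_j=24\cdot4^{-j}.$$

Put

$$A=\sum_{j=1}^Jp_j4^{-j}+4^{-J-1},\qquad R=\sum_{j=1}^J\big(\log2-H(p_j)\big),\qquad m=\Big\lceil\sqrt{dA/(2\epsilon)}\,\Big\rceil.$$

By Lemma 3 the error is at most $\epsilon$. Since $m\to\infty$ uniformly in $\epsilon$ as $d\to\infty$,

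$$N^{2/d}\le(1+o(1))\,\tfrac12Ae^{2R}\,d/\epsilon .$$

Now use $48A\le e^{48A-1}$ and $H(p_j)-t_jp_j=\log(1+e^{-t_j})$ to obtain

$$\frac12Ae^{2R}\le\frac{\exp(12\cdot4^{-J})}{96e}\prod_{j=1}^J\Big(\frac2{1+e^{-t_j}}\Big)^2 .$$

The product of $2/(1+e^{-t})$ over $t=6,\,3/2,\,3/8$ is less than $3.867$. For the other factors use $2/(1+e^{-t})\le e^{t/2}$ and $\sum_{j\ge4}t_j=1/8$. This gives

$$\frac12Ae^{2R}\le\exp(12\cdot4^{-J})\,\frac{3.867^2\,e^{1/8}}{96e}<0.06494\,\exp(12\cdot4^{-J}),$$

which is less than $0.065$ for large $J$. □

**Proof of Theorem 2** The upper bound follows from Lemma 4 by letting $\eta\downarrow0$. The assertion about the shifted grid follows from Lemma 2 with $m=\lceil\sqrt{d/(24\epsilon)}\,\rceil$.

For the lower bound, apply Lemma 5 to $G=S-d/2$. This gives a fixed well $u$ that vanishes outside $\{S<d/2\}$. Take $\lambda$ from (6), and let $x$ be uniform in the cube.

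Fix the seed of a randomized algorithm and consider the points that it evaluates on the zero function. By (4), the probability that $u_{x,\lambda}$ is nonzero at one of them is at most $P=N(\lambda\sqrt e\,b_d)^d$. Outside this event the error on $u_{x,\lambda}$ is $(1+\eta)\epsilon$.

Averaging over the seed shows that an algorithm with expected error at most $\epsilon$ on $B_d$ satisfies $(1-P)(1+\eta)\le1$. Therefore

$$N\ge\frac\eta{1+\eta}\Big(\frac{\beta}{(1+\eta)e\,b_d^2}\cdot\frac d\epsilon\Big)^{d/2}.$$

As $d\to\infty$ and then $\eta\downarrow0$, the constant tends to $1/(4\pi e)$. □

**Proof of Theorem 3** Choose $\eta$ and then $\theta$ so small that $\gamma=(1-2\theta)\beta$ satisfies

$$\frac{\gamma}{ea_\infty^2}>0.0534,\qquad \frac5\eta\sqrt{\frac\theta\gamma}\le\frac12. \tag{7}$$

Let $X$ be an $\epsilon$-certificate. We now use a scale that depends on the point:

$$\lambda(x)=\Big(\frac{f(x)-f^*+\epsilon}{\gamma d}\Big)^{1/2}.$$

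We claim that

$$\sum_{z\in X}k\Big(\frac{z-x}{\lambda(x)}\Big)>1\qquad\text{for every }x\in[0,1]^d. \tag{8}$$

Otherwise Lemma 6 gives a well $u$ such that $g=f+(1-\theta)u_{x,\lambda(x)}$ agrees with $f$ on $X$. We have $g\in F_d$ and

$$g(x)=f(x)-\frac{1-\theta}{1-2\theta}\big(f(x)-f^*+\epsilon\big)<f^*-\epsilon\le\min_Xg-\epsilon .$$

This contradicts the definition of a certificate.

The eigenvalues of $D^2f(x^*)$ lie in $(0,\theta]$. By Taylor's theorem, $|\nabla f|^2\le4\theta(f-f^*)$ on some open ball $U\subset[0,1]^d$ centered at $x^*$. Hence $|\nabla\lambda|\le\sqrt{\theta/(\gamma d)}$ on $U$, for every $\epsilon$.

Fix $z\in X$ and consider the map $w(x)=(z-x)/\lambda(x)$ on the open set $\{x\in U:|w(x)|<5\sqrt d/\eta\}$. If $w(x)=w(x')=w$, then by (7)

$$|x-x'|=|w|\,|\lambda(x)-\lambda(x')|\le|x-x'|/2,$$

so the map is injective. Also $Dw=-\lambda^{-1}(I+w\nabla\lambda^T)$, so

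$$|\det Dw|=\lambda^{-d}\,|1+w\cdot\nabla\lambda|\ge\lambda^{-d}/2 .$$

A change of variables and the support bound in Lemma 6 give

$$\int_U\lambda(x)^{-d}\,k\Big(\frac{z-x}{\lambda(x)}\Big)dx\le2\int_{\mathbb R^d} k .$$

Multiply (8) by $\lambda(x)^{-d}$ and integrate over $U$. Since $f-f^*$ is bounded away from zero outside $U$,

$$2|X|(\sqrt e\,a_d)^d\ge\int_U\lambda^{-d}=(\gamma d)^{d/2}\big(\mathcal I_f(\epsilon)-O(1)\big)$$

as $\epsilon\downarrow0$. By (2), the last bracket is at least $\mathcal I_f(\epsilon)/2$ for small $\epsilon$. The strict inequality in (7) absorbs the resulting factor $1/4$ once $d$ exceeds an absolute constant. □

## 5 Numerical examples

The theorems concern large $d$, but Lemma 3 holds in every dimension. Compared with the grid bound $d/(8m^2)$, the coded grids reduce the number of values by the factor

$$\Big(\frac d{8E}\Big)^{d/2}\Big/\prod_j|C_j|$$

as $\epsilon\downarrow0$. Table 1 evaluates this factor for classical perfect codes [14]. Its entries compare worst-case guarantees and are not experimental results.

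**Table 1** Coded grids compared with the cubic grid

| $d$ | Codes (size, covering radius) | $E$ | Saving |
|---|---|---|---|
| 3 | repetition $(2,1)$ | $7/32$ | 1.12 |
| 7 | Hamming $(16,1)$, repetition $(2,3)$ | $35/128$ | 1.83 |
| 15 | Hamming $(2048,1)$, repetition $(2,7)$ | $59/128$ | 9.07 |
| 23 | Golay $(4096,3)$, repetition $(2,11)$ | $115/128$ | 78.7 |

The saving is small in low dimension. For large $d$, Theorem 1 places the best deterministic saving between $1.38^d$ and $1.53^d$.

## Appendix A

Here we prove the error bounds for the three algorithms.

**Proof of Lemma 2** We select $Z_i$ in the $i$th factor of $\Gamma(\tau)$, as a function of $\tau_i$, with mean $x_i^*$ and variance at most $h^2/12$.

If $h/2\le x_i^*\le1-h/2$, take the unique point of $\tau_i+h\mathbb Z$ in $[x_i^*-h/2,\,x_i^*+h/2)$. It is uniformly distributed on that interval.

If $x_i^*<h/2$, put $t=\sqrt{2hx_i^*}<h$. Take $Z_i=\tau_i$ when $\tau_i\le t$, and $Z_i=0$ otherwise. Then

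$$\mathbb EZ_i=\frac{t^2}{2h}=x_i^*,\qquad \operatorname{Var}Z_i=\frac{t^3}{3h}-\frac{t^4}{4h^2}\le\frac{h^2}{12},$$

because the variance is increasing in $t\in[0,h]$. The case $x_i^*>1-h/2$ is symmetric.

The coordinates are independent and $Z\in\Gamma(\tau)$. Lemma 1 gives $\mathbb E\Delta_N\le\mathbb Ef(Z)-f^*\le dh^2/24$. □

**Proof of Lemma 3** The count of points is immediate. For the error, we move from $x^*$ to an evaluated point while controlling the increase of $f$. We maintain a point $y\in[0,1]^d$ and an auxiliary point $v\in2^{-J}h\mathbb Z^d$ such that

$$y_i=v_i\quad\text{or}\quad y_i\in\{0,1\}\qquad\text{for every }i. \tag{9}$$

By Lemma 1, the grid of mesh $2^{-J}h$ in the cube contains a point $y$ with $f(y)\le f^*+d4^{-J}h^2/8$. Start with this point and $v=y$.

Call $\lfloor2^jv_i/h\rfloor\bmod2$ the $j$th digit of $v_i$. Treat $j=J,J-1,\dots,1$ in turn, and write $s=2^{-j}h$. Choose $c_j\in C_j$ that differs from the current vector of $j$th digits in at most $r_j$ coordinates. In each such coordinate $i$, proceed as follows.

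- If $y_i\in\{0,1\}$, add $s$ to $v_i$ and keep $y$.
- Otherwise apply (3) with $a=\max\{0,y_i-s\}$ and $b=\min\{1,y_i+s\}$. Subtract $s$ from $v_i$ if $a$ is chosen, and add $s$ if $b$ is chosen.

Each operation preserves (9) and increases $f(y)$ by at most $s^2/2$. It flips the $j$th digit of $v_i$ and leaves the digits $j+1,\dots,J$ unchanged.

At the end the digit vectors of $v$ are $c_1,\dots,c_J$, so $v\in\tau+h\mathbb Z^d$ with $\tau=h\sum_j2^{-j}c_j$. By (9), $y\in\Gamma(\tau)$. Adding the increases gives $f(y)\le f^*+Eh^2$. □

**Proof of Lemma 4** Let $\xi$ be standard normal. Choose $L=L(\eta)$ such that $\mathbb E\min\{\xi^2/2,L\}>1/2-\eta$. Set

$$\sigma^2=\frac{2(1-5\eta)\epsilon}{(1+\eta)d},\qquad \rho=\sqrt{2\pi}\,\sigma e^L,\qquad Q=(2\pi e\sigma^2)^{-d/2}e^{\eta d}.$$

Start independent Brownian motions at $x_1^*,\dots,x_d^*$, and write $x_i^*+\sigma\xi_i$ for their positions at time $\sigma^2$. Let $Z_i$ be the position at that time of the $i$th motion stopped on reaching $\{0,1\}$. By optional stopping, $\mathbb EZ_i=x_i^*$ and $\operatorname{Var}Z_i\le\sigma^2$.

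Lemma 1 gives $\mathbb Ef(Z)-f^*\le(1-5\eta)\epsilon/(1+\eta)$. By Markov's inequality, the set $W=\{f\le f^*+(1-5\eta)\epsilon\}$ satisfies

$$\mathbb P(Z\in W)\ge\frac\eta{1+\eta}\ge\frac\eta2. \tag{10}$$

The law of $Z_i$ has a density $p_i$ with respect to $\mu$. At the endpoints $p_i\le1/\rho$. On $(0,1)$ it is at most the $N(x_i^*,\sigma^2)$ density, because $Z_i=x_i^*+\sigma\xi_i$ whenever $Z_i\in(0,1)$. In both cases

$$p_i(Z_i)\le(2\pi\sigma^2)^{-1/2}\exp\big(-\min\{\xi_i^2/2,L\}\big).$$

By the law of large numbers, $\prod_ip_i(Z_i)\le Q$ with probability at least $1-\eta/4$, once $d$ exceeds a bound depending only on $\eta$. Together with (10), this gives $Q\,\mu^d(W)\ge\eta/4$.

A single draw therefore lies in $W$ with probability at least $\eta/(4Q(1+2\rho)^d)$. Take

$$n=\Big\lceil\frac{4\log(1/\eta)}\eta\,Q\,(1+2\rho)^d\Big\rceil,\qquad m=\Big\lceil\sqrt{d/(40\epsilon)}\,\Big\rceil .$$

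All $n$ draws miss $W$ with probability at most $\eta$. In that event the grid $\Gamma(0)$ still guarantees error at most $5\epsilon$. The expected error is thus at most $(1-5\eta)\epsilon+5\eta\epsilon=\epsilon$.

As $d\to\infty$, we have $\rho\to0$ and $m\to\infty$ uniformly in $\epsilon$. Hence $n^{2/d}=(1+o(1))Q^{2/d}$, which is the asserted bound. The $(m+1)^d$ grid points are negligible because $40>4\pi e$. □

## Appendix B

Here we construct the wells. The smooth maximum $\log\sum e^{(\cdot)}$ and its composition with a smooth cutoff are standard tools [16, 17]. What we need from them is control of each entry of the Hessian, although its spectral norm may be of order $d$.

**Proof of Lemma 5** Put $T=(1/2-\eta)d$. Since $\eta d\ge1$, we have $G(0)\le-T$.

Define $\phi\in C^2(\mathbb R)$ by $\phi(0)=0$ and the following choice of $\phi'$. It vanishes outside $[-T,0]$ and equals one on $[-T+\eta d,-\eta d]$. On each of the two remaining intervals it equals $\sin^2(\pi t/(2\eta d))$, where $t$ is the distance to $\{-T,0\}$.

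Then $0\le\phi'\le1$ and $|\phi''|\le2/(\eta d)$. Also $\phi=0$ on $[0,\infty)$, and $\phi=-(1/2-2\eta)d$ on $(-\infty,-T]$. By the chain rule,

$$|\partial_i\partial_j(\phi\circ G)|\le|\partial_i\partial_jG|+\frac2{\eta d}\,|\partial_iG|\,|\partial_jG|\le1+\frac{2M^2}{\eta d}=1+2\eta .$$

Thus $u=(\phi\circ G)/(1+2\eta)$ is a well that vanishes on $\{G\ge0\}$. □

**Proof of Lemma 6** Let $Y'=\{z\in Y:S(z)<d\}$. For each $z\in Y'$ choose $s(z)\in\{-1,1\}^d$ with $s(z)\cdot z=\|z\|_1$. Define

$$G(y)=\frac{S(y)}2+\log\bigg(e^{-d/2}+\sum_{z\in Y'}\exp\Big(\frac{s(z)\cdot(y-z)}{\sqrt2}-\frac{S(z)}2\Big)\bigg).$$

The logarithmic term has the form $\log\sum_\alpha\omega_\alpha e^{v_\alpha\cdot y}$, with $\omega_\alpha>0$ and $v_\alpha\in[-1/\sqrt2,1/\sqrt2]^d$. Its gradient and Hessian are the mean and covariance matrix of $v_\alpha$ under probabilities proportional to $\omega_\alpha e^{v_\alpha\cdot y}$. Their entries are therefore bounded in absolute value by $1/\sqrt2$ and $1/2$, respectively.

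The Hessian of $S/2$ is diagonal, with entries in $[0,1/2]$. Consequently

$$|\partial_iG|\le\frac M2+\frac1{\sqrt2}\le M,\qquad|\partial_i\partial_jG|\le1 .$$

If $z\in Y'$, keeping only the term indexed by $z$ shows that $G(z)\ge0$. If $z\in Y\setminus Y'$, keeping only $e^{-d/2}$ gives $G(z)\ge(S(z)-d)/2\ge0$. Finally,

$$G(0)=-\frac d2+\log\Big(1+\sum_{z\in Y}k(z)\Big)\le-\frac d2+\log2 .$$

Lemma 5 now gives a well that vanishes on $Y$.

For the support bound, suppose that $S(z)<d$. The coordinates with $|z_i|\le M-1$ have sum of squares less than $2d$. On the other coordinates, convexity gives $\chi(z_i)\ge(M-1)|z_i|/2\ge M|z_i|/4$, so their absolute values sum to less than $4d/M$. Hence

$$|z|^2<2d+\frac{16d^2}{M^2}<\frac{25d}{\eta^2}.\qquad\square$$
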